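# EXACT SOLUTION OF LEAST-SQUARES PROGRAMS LINEARIZED ON A RANDOM GRID, WITH AN APPLICATION TO SAMPLING SPANNING TREES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be any real $m\times n$ matrix of rank $m$. We study the linear programming (LP) problem obtained from $\min\{\frac12\|x\|^2+c^Tx : Ax=b\}$ by interpolating each square on a unit grid with an independent uniform shift. We show that a path-following method finds its exact solution after an expected number $O(\log^{5/2}n)$ of linear systems, independently of $A$, $b$ and $c$. For every $A$, the method's test identifies the optimal basis when the path parameter reaches order $n^{-2}$. The optimal basis equals $B$ with probability proportional to $\det(A_B)^2$, so sampling from this distribution reduces to polylogarithmically many weighted least-squares problems. In particular, a weighted random spanning tree can be sampled, up to inverse-polynomial error, in nearly linear work and polylogarithmic depth. All bounds are in real arithmetic with elementary functions and uniform random reals.

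## § 1. Introduction

Wei [16] showed that, for a nondegenerate LP problem, the weighted least-squares multipliers of an interior point method eventually reveal the optimal basis. One more linear system then gives the exact solution. Ye [17] obtained finite termination without nondegeneracy. This leaves the question of how many linear systems must be solved before the basis is revealed.

In practice the number is small, but the known bounds grow like a power of the dimension. In the worst case the factor is $\tilde O(\sqrt m)$ [8]. For random or perturbed problems it is $\sqrt n$ or larger in [4, 15, 18], although the matrix itself is random there. Mizuno, Todd and Ye [11] anticipated a logarithmic factor by treating the projection at each iteration as random, but they did not derive that assumption from a distribution of inputs. The recent method of Jiang, Kyng and Zöcklein [7] takes logarithmically many long steps, each using $\tilde O(n^2)$ coordinate updates.

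This paper gives a family of LP problems, with a **completely arbitrary constraint matrix**, on which polylogarithmically many linear systems suffice. The objective is a piecewise linear interpolant of a sum of squares, and only the position of the grid is random. We follow a periodic analogue of the central path and compute the exact distribution of each of its points. The vector projected in the path's velocity turns out to have independent random signs, which are also independent of the projection. We know of no earlier polylogarithmic bound of this kind that holds for all matrices.

The result has a consequence for worst-case inputs. The optimal basis has the *volume distribution*

$$p_B=\frac{\det(A_B)^2}{\det(AA^T)},\qquad |B|=m. \tag{1.1}$$

Thus a basis can be sampled from (1.1) with polylogarithmically many systems of the form $AD^2A^T\Delta=w$, where $D$ is diagonal and constant relative accuracy suffices. No determinants or marginal probabilities are computed.

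For graphs, (1.1) is the weighted spanning tree distribution. The almost linear and nearly linear samplers [14, 3] are sequential. The samplers of polylogarithmic depth [1, 2] use a larger polynomial amount of work. We obtain nearly linear work and polylogarithmic depth together, which to our knowledge is new.

Several ingredients have precedents. Periodic tilings by parallelepipeds with volumes (1.1) appear in [12, 10], and Theorem 2.1 expresses such a tiling through an LP problem. An LP problem is used inside a Markov chain for (1.1) in [6]. Averaging the central path over sign patterns goes back to [5]. Extending a barrier quadratically outside a box, as we do in Section 3, is used in [9].

Our theorems concern the stated objective and give no new bound for general LP problems. Arithmetic, comparisons, rounding, elementary functions and uniform random reals have unit cost. No claim about bit complexity is made.

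Section 2 describes the optimal basis and the path. Section 3 gives the algorithm and proves that it follows the path. Section 4 derives the exact solution and the sampling results.

## § 2. Optimality Conditions

Let $A$ be an $m\times n$ real matrix of rank $m$, with $1\le m<n$. The function

$$f(s)=\max_{k\in\mathbb Z}\left[\left(k+\tfrac12\right)s-\tfrac12k(k+1)\right]$$

is the piecewise linear interpolant of $s^2/2$ at the integers. We consider the problem

$$\text{Minimize }\ \sum_{i=1}^n f(x_i)+c^Tx\quad\text{subject to }Ax=b, \tag{2.1}$$

$$b=b_0+Au,\qquad c=c_0-u, \tag{2.2}$$

where $b_0,c_0$ are arbitrary and $u$ is uniform in $[0,1]^n$. In the variables $x'=x-u$, and up to a constant, this is the problem $\min\{\frac12\|x'\|^2+c_0^Tx' : Ax'=b_0\}$ with the $i$-th square interpolated on the grid $\mathbb Z-u_i$. All norms are Euclidean.

The graph $\Gamma$ of the subdifferential of $f$ is a staircase. For each integer $k$ it has a horizontal segment $[k,k+1]\times\{k+\frac12\}$ and a vertical segment $\{k\}\times[k-\frac12,k+\frac12]$. Define

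$$Q=A^T(AA^T)^{-1}A,\qquad q=A^T(AA^T)^{-1}b-(I-Q)c. \tag{2.3}$$

By (2.2), $q-u$ is a fixed vector. Hence $q$ is uniform in a unit cube.

A point $x$ is optimal if and only if $Ax=b$ and there is a subgradient $g$ of $\sum f(x_i)$ with $g+c$ in the range of $A^T$. These conditions can be written as

$$(x_i,g_i)\in\Gamma\ \text{ for all } i,\qquad Qx+(I-Q)g=q. \tag{2.4}$$

Since $|x_i-g_i|\le\frac12$ on $\Gamma$, they imply $\|x-q\|\le\sqrt n/2$. Only finitely many pieces of $f$ therefore matter, and (2.1) is an ordinary LP problem.

We now smooth the staircase. Throughout, $t\ge0$ and $\mu=e^{-t}$. Put

$$\rho(t,s)=\sqrt{\cos^2\pi s+\mu^2\sin^2\pi s},\qquad d(t,s)=\frac{\mu}{\rho(t,s)^2},\qquad \psi(t,s)=\int_0^s d(t,\sigma)\,d\sigma. \tag{2.5}$$

These functions act on vectors componentwise. The *path* $(x(t),g(t))$ is defined by

$$x=\psi(t,g),\qquad Qx+(I-Q)g=q. \tag{2.6}$$

It starts at $x(0)=g(0)=q$. Near the corner $(0,\frac12)$ of $\Gamma$, the first equation reads $\tan(\pi x_i)\tan(\pi(\frac12-g_i))=\mu$. This is a periodic form of the central path condition that slack times reduced cost is constant.

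Write $\rho_i(t)=\rho(t,g_i(t))$, $d_i(t)=d(t,g_i(t))$ and $D(t)=\operatorname{diag}(\sqrt{d_i(t)})$. The *predicted basis* is

$$B(t)=\{i : d_i(t)>1\}. \tag{2.7}$$

**Theorem 2.1.** *With probability one, (2.4) has a unique solution $(x^*,g^*)$, the set $B^*=\{i:x_i^*\notin\mathbb Z\}$ is a basis of $A$, and $g_i^*\notin\mathbb Z+\frac12$ for $i\notin B^*$. Moreover, $\Pr(B^*=B)=p_B$.*

**Theorem 2.2.** *Define $Z_i(t)$ by $\dot g_i=\rho_iZ_i/\pi$. For every $t\ge0$ and every $i$,*

$$E\big[\,|Z_i(t)|\ \big|\ D(t)\big]\le1,\qquad E\exp\big(Z_i(t)^2/4\big)\le\sqrt2. \tag{2.8}$$

*Furthermore,*

$$\Big|\frac{d}{dt}\ln\rho_i\Big|\le1+|Z_i|,\qquad \Big|\frac{d}{dt}\ln d_i\Big|\le1+2|Z_i|. \tag{2.9}$$

**Theorem 2.3.** *Let $t>0$ and $\theta=\frac2\pi\arctan\sqrt\mu$. Then $B(t)$ is distributed as a basis drawn from (1.1) in which the membership of each index is reversed independently with probability $\theta$. Moreover,*

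$$\Pr\big(B(\tau)=B^*\text{ for all }\tau\ge t\big)\ge1-12\,n\sqrt\mu, \tag{2.10}$$

$$\Pr\big(B(t)=B^*\big)\le1.3\,(n\sqrt\mu)^{-1/2}. \tag{2.11}$$

Thus, whatever the matrix, the success probability of the test (2.7) tends to one if $n^2\mu\to0$, and to zero if $n^2\mu\to\infty$.

The proofs rest on three lemmas.

**Lemma 2.4.** *For $\alpha,\beta\in\mathbb R^n$,*

$$\det\big[Q\operatorname{diag}(\alpha)+(I-Q)\operatorname{diag}(\beta)\big]=\sum_{|B|=m}p_B\prod_{i\in B}\alpha_i\prod_{i\notin B}\beta_i. \tag{2.12}$$

*Proof.* First let all $\beta_i=1$, and put $W=\operatorname{diag}(\alpha)$. The identity $\det(I+UV)=\det(I+VU)$ gives

$$\det[I+Q(W-I)]=\frac{\det(AWA^T)}{\det(AA^T)},$$

and (2.12) follows from the Cauchy–Binet formula. For nonzero $\beta_i$, apply this case to the numbers $\alpha_i/\beta_i$ and multiply the $i$-th column by $\beta_i$. The general case follows by continuity. ∎

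**Lemma 2.5.** *The functions (2.5) have the following properties.*

(a) *$d$ is even and 1-periodic in $s$, and $\mu\le d\le1/\mu$. It equals $\mu$ on $\mathbb Z$ and $1/\mu$ on $\mathbb Z+\frac12$.*

(b) *$\psi$ is increasing in $s$, fixes every multiple of $\frac12$, and satisfies $\psi(t,s+1)=\psi(t,s)+1$.*

(c) *$\cos\pi\psi=(\cos\pi s)/\rho$ and $\sin\pi\psi=\mu(\sin\pi s)/\rho$. In particular, $d\ge(\sin^2\pi\psi)/\mu$.*

(d) *$\partial_t\psi=-\frac d\pi\sin\pi s\cos\pi s$, $\ |\partial_s\rho|\le\pi$, and $-1\le\partial_t\ln\rho\le0$.*

*Proof.* Part (a) is immediate. For $|s|<\frac12$, integration gives $\psi=\frac1\pi\arctan(\mu\tan\pi s)$. Together with periodicity, this yields (b), (c) and the formula for $\partial_t\psi$. The number $\rho$ is the length of the vector $(\cos\pi s,\mu\sin\pi s)$, whose derivative in $s$ has length at most $\pi$. Finally, $\partial_t\ln\rho=-\mu^2\sin^2(\pi s)/\rho^2$. ∎

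**Lemma 2.6.** *The system (2.6) has a unique solution, which is smooth in $(t,q)$. For fixed $t$, the point $g(t)$ modulo $\mathbb Z^n$ has density*

$$\sum_{|B|=m}p_B\prod_{i\in B}d(t,g_i) \tag{2.13}$$

*on $[-\frac12,\frac12)^n$.*

*Proof.* The system says that $g=q+A^Ty$ and $A\psi(t,q+A^Ty)-b=0$ for some $y$. The left side of the last equation is a gradient in $y$, with Hessian at least $\mu AA^T$. It therefore has exactly one zero.

Consequently the map $\Phi_t(g)=Q\psi(t,g)+(I-Q)g$ is a bijection of $\mathbb R^n$. By Lemma 2.4, its Jacobian determinant is the positive function (2.13). Smoothness follows from the implicit function theorem.

By Lemma 2.5(b), $\Phi_t(g+k)=\Phi_t(g)+k$ for $k\in\mathbb Z^n$. So $\Phi_t$ induces a diffeomorphism of the torus $\mathbb R^n/\mathbb Z^n$. Since $q=\Phi_t(g(t))$ is uniform on the torus, a change of variables gives (2.13). ∎

We can now prove the theorems.

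*Proof of Theorem 2.1.* Since $f(s)\ge s^2/2$, an optimal solution exists, so (2.4) is solvable. Its solution set is the product of the primal and dual optimal sets, and is therefore convex.

Call a product of $n$ segments of $\Gamma$ a *cell*. Its *type* is the set $B$ of indices whose segments are horizontal. On a cell, the map $(x,g)\mapsto Qx+(I-Q)g$ is affine in the $n$ free coordinates. By Lemma 2.4, its determinant is $p_B$ if $|B|=m$, and zero otherwise.

There are countably many cells. The images of their boundaries, and of the cells with zero determinant, thus form a null set. For $q$ outside this set, every solution of (2.4) lies in the relative interior of a cell whose type is a basis. The map is injective on that cell, so the solution is isolated. By convexity it is unique. This proves the first assertion.

The images of the cells of type $B$ are the translates $P_B+k$, $k\in\mathbb Z^n$, of one parallelepiped of volume $p_B$. By uniqueness they overlap only in a null set. If $U$ is the unit cube in which $q$ is uniform, then

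$$\Pr(B^*=B)=\sum_k\operatorname{vol}\big(U\cap(P_B+k)\big)=\operatorname{vol}(P_B)=p_B.\qquad∎$$

*Proof of Theorem 2.2.* Define

$$v_j=\frac{\sin\pi g_j\cos\pi g_j}{\rho_j},\qquad \Pi=DA^T(AD^2A^T)^{-1}AD.$$

Then $|v_j|\le1$, and $\Pi$ is an orthogonal projection. Differentiating $A\psi(t,g(t))=b$ and using Lemma 2.5(d), we obtain

$$AD\Big(D\dot g-\frac{\sqrt\mu}{\pi}v\Big)=0.$$

Since $\dot g$ is in the range of $A^T$, it follows that $D\dot g=\frac{\sqrt\mu}\pi\Pi v$. As $D_{ii}=\sqrt\mu/\rho_i$, this says that

$$Z=\Pi v. \tag{2.14}$$

Reduce $g$ modulo $\mathbb Z^n$ to $[-\frac12,\frac12)^n$, which changes neither $D$ nor $v$. The density (2.13) is even in each coordinate separately. Hence, given $|g_1|,\dots,|g_n|$, the signs of the $g_j$ are independent and uniform.

These absolute values determine $D$, $\Pi$ and all $|v_j|$, while $v_j$ is an odd function of $g_j$. Conditionally, therefore, $Z_i=\sum_ja_j\epsilon_j$ with independent uniform signs $\epsilon_j$ and

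$$\sum_ja_j^2\le\sum_j\Pi_{ij}^2=\Pi_{ii}\le1.$$

This gives the first bound in (2.8), and also $Ee^{\lambda Z_i}\le e^{\lambda^2/2}$ for all real $\lambda$. With an independent standard normal variable $\xi$,

$$Ee^{Z_i^2/4}=Ee^{\xi Z_i/\sqrt2}\le Ee^{\xi^2/4}=\sqrt2.$$

Finally,

$$\frac d{dt}\ln\rho_i=\partial_t\ln\rho+\frac{\partial_s\rho}{\pi}Z_i,\qquad \frac d{dt}\ln d_i=-1-2\frac d{dt}\ln\rho_i,$$

and (2.9) follows from Lemma 2.5(d). ∎

*Proof of Theorem 2.3.* The function $d(t,\cdot)$ integrates to one over a period. So (2.13) is the following mixture: draw $B$ from (1.1), then draw the $g_i$ independently, with density $d$ for $i\in B$ and uniformly for $i\notin B$.

Let $s_0\in(0,\frac12)$ satisfy $\tan\pi s_0=\mu^{-1/2}$. On $[-\frac12,\frac12)$ we have $d(t,s)>1$ exactly when $|s|>s_0$. An index outside $B$ is thus included with probability $1-2s_0=\theta$. An index in $B$ is excluded with probability $2\psi(t,s_0)=\theta$. This proves the first assertion.

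Given $B$, the size $|B(t)|$ is a sum of independent Bernoulli variables with total variance $V=n\theta(1-\theta)$. Since $\sqrt\mu/2\le\theta\le\frac12$, we have $V\ge n\sqrt\mu/4$. On $[-\pi,\pi]$, the characteristic function of this sum has modulus at most $e^{-V(1-\cos s)}\le e^{-2Vs^2/\pi^2}$. Fourier inversion gives

$$\Pr(|B(t)|=m)\le\sqrt{\pi/(8V)},$$

which implies (2.11).

To prove (2.10), take $q$ for which the conclusions of Theorem 2.1 hold. By Lemma 2.5(b), $x_i(t)$ and $g_i(t)$ lie in a common interval $[k/2,(k+1)/2]$. Since $g-q=Q(g-x)$, the path is bounded. Lemma 2.5(c) gives

$$\sin\pi x_i\cos\pi g_i=\mu\cos\pi x_i\sin\pi g_i.$$

At any limit point as $t\to\infty$, we therefore have $x_i\in\mathbb Z$ or $g_i\in\mathbb Z+\frac12$, and the two numbers still lie in a common interval of the above form. Thus $(x_i,g_i)\in\Gamma$. By uniqueness, the path converges to $(x^*,g^*)$.

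It follows from Lemma 2.5(c) that $d_i\to\infty$ for $i\in B^*$, and from (2.5) that $d_i\to0$ for $i\notin B^*$. Hence $\varphi_i=d_i/(1+d_i)$ tends to the indicator $\chi_i$ of the event $i\in B^*$.

By the mixture description, the marginal density of $g_i$ modulo one is at most $1+d$. Theorem 2.2 now gives

$$E|\dot\varphi_i|\le3E\frac{d_i}{(1+d_i)^2}\le3\int_0^1\frac{\mu\,ds}{(1+\mu)\cos^2\pi s+(\mu+\mu^2)\sin^2\pi s}=\frac{3\sqrt\mu}{1+\mu}.$$

Integrating from $t$ to infinity, we obtain

$$E\sup_{\tau\ge t}|\varphi_i(\tau)-\chi_i|\le6\sqrt\mu. \tag{2.15}$$

If index $i$ is misclassified at time $\tau$, then $|\varphi_i(\tau)-\chi_i|\ge\frac12$. Markov's inequality and a sum over $i$ give (2.10). ∎

## § 3. Algorithm and Convergence

By Theorem 2.2, all the weights $d_i$ typically change at a relative rate of $O(\sqrt{\log n})$. The algorithm therefore keeps one scaling matrix for a time interval of about the reciprocal length. For $0<\varepsilon<1$, set

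$$\Lambda=\ln\frac{100n}{\varepsilon},\qquad K=\lceil200\Lambda^{3/2}\rceil,\qquad h=\frac{2\Lambda}K,\qquad t_k=kh,\qquad J=\lceil\log_2(8\sqrt n)\rceil.$$

**Algorithm P.** Set $g:=q$ and $k:=1$.

(1) Put $\mu=e^{-t_k}$, and define

$$r_i=\rho(t_k,g_i),\qquad D_k=\operatorname{diag}(\sqrt\mu/r_i),\qquad I_i=\Big[g_i-\frac{r_i}{32},\ g_i+\frac{r_i}{32}\Big].$$

Let $\tilde\psi_i$ be the continuous function that equals $\psi(t_k,\cdot)$ on $I_i$ and has constant slope $\mu/r_i^2$ outside $I_i$.

(2) Keeping these objects fixed, repeat the following $J$ times. Let $\Delta$ denote the solution of

$$AD_k^2A^T\Delta=A\tilde\psi(g)-b. \tag{3.1}$$

Compute any $\tilde\Delta$ satisfying

$$\|D_kA^T(\tilde\Delta-\Delta)\|\le\tfrac18\|D_kA^T\Delta\|, \tag{3.2}$$

and set $g:=g-A^T\tilde\Delta$.

(3) Set $g^{(k)}:=g$. If $k=K$, stop. Otherwise increase $k$ by one and return to step (1).

The algorithm uses $K$ matrices and $KJ=O(\log n\,\log^{3/2}(n/\varepsilon))$ systems. Each system is accompanied by one product with $A$, one with $A^T$, and $O(n)$ scalar operations. Computing $q$ from $b$ and $c$ takes one exact solve with $AA^T$.

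**Theorem 3.1.** *There is an event of probability at least $1-\varepsilon/100$, depending only on $q$, on which every execution of Algorithm P satisfies*

$$|g_i^{(k)}-g_i(t_k)|\le\rho_i(t_k)/200\qquad(1\le i\le n,\ 1\le k\le K). \tag{3.3}$$

*Proof.* Let $\bar Z_{ik}$ be the average of $|Z_i|$ over $[t_{k-1},t_k]$. Jensen's inequality and (2.8) give $E\exp(\bar Z_{ik}^2/4)\le\sqrt2$. Thus all $\bar Z_{ik}$ are at most $4\sqrt\Lambda$, except with probability at most

$$\sqrt2\,nKe^{-4\Lambda}=\frac{\varepsilon}{100}\sqrt2\,Ke^{-3\Lambda}\le\frac\varepsilon{100}.$$

No independence between different times is needed here. Since $h\le1/(100\sqrt\Lambda)$, on the remaining event we have

$$\int_{t_{k-1}}^{t_k}(1+|Z_i|)\,dt\le\frac1{20}\quad\text{for all }i,k. \tag{3.4}$$

We prove (3.3) by induction. It holds for $k=0$ with $g^{(0)}=q$. Assume it for $k-1$, and write $\bar g=g(t_k)$ and $a_i=\rho_i(t_{k-1})$.

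We first show that $\bar g_i\in I_i$. By (2.9) and (3.4), the ratio $\rho_i(t)/a_i$ stays in $[e^{-1/20},e^{1/20}]$ on $[t_{k-1},t_k]$. Since $\dot g_i=\rho_iZ_i/\pi$,

$$|\bar g_i-g_i^{(k-1)}|\le\Big(\frac{e^{1/20}}{20\pi}+\frac1{200}\Big)a_i\le0.022\,a_i.$$

Lemma 2.5(d) and $h\le1/20$ give

$$r_i\ge e^{-1/20}\Big(1-\frac\pi{200}\Big)a_i\ge0.93\,a_i,\qquad r_i\le\Big(1+\frac\pi{200}\Big)a_i\le1.08\,\rho_i(t_k). \tag{3.5}$$

As $0.022<0.93/32$, we have $\bar g_i\in I_i$. Consequently $A\tilde\psi(\bar g)=b$.

Next we show that step (2) contracts the error. On $I_i$ we have $|\rho(t_k,s)/r_i-1|\le\pi/32$. The slope of $\tilde\psi_i$ therefore lies between $\frac34\mu/r_i^2$ and $\frac54\mu/r_i^2$ on the whole real line. So for every $g$,

$$\tilde\psi(g)-\tilde\psi(\bar g)=D_k^2(I+F)(g-\bar g),$$

where $F$ is diagonal and $\|F\|\le\frac14$.

Let $\Pi_k$ be the orthogonal projection on the range of $D_kA^T$. The error $z=D_k(g-\bar g)$ lies in that range, and (3.1) gives

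$$D_kA^T\Delta=z+\Pi_kFz.$$

By (3.2), the error after one update has norm at most $(\frac14+\frac18\cdot\frac54)\|z\|\le\frac12\|z\|$.

At the start of step (2), $\|z\|\le\sqrt{n\mu}/32$. After $J$ updates, $\|z\|\le\sqrt\mu/256$. Hence, by (3.5),

$$|g_i^{(k)}-\bar g_i|\le r_i/256\le\rho_i(t_k)/200.\qquad∎$$

## § 4. An Exact Solution of the LP Problem

As in [16], we finish by choosing a basis and solving its linear systems. Put $T=t_K=2\Lambda$.

**Algorithm P′.**

(1) Run Algorithm P. Set $B=\{i:d(T,g_i^{(K)})>1\}$, and let $N$ be its complement.

(2) If $B$ is not a basis, report failure. Otherwise, for $i\in B$ let $\gamma_i$ be the point of $\mathbb Z+\frac12$ nearest to $g_i^{(K)}$. For $i\in N$ let $x_i$ be the integer nearest to $g_i^{(K)}$.

(3) Solve

$$A_Bx_B=b-A_Nx_N,\qquad A_B^Ty=\gamma_B+c_B. \tag{4.1}$$

(4) If $(x_i,(A^Ty-c)_i)\in\Gamma$ for all $i$, return $x$, $y$ and $B$. Otherwise report failure.

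**Theorem 4.1.** *For every $A$ of full row rank and all $b_0,c_0$, Algorithm P′ returns the exact optimal solution of (2.1)–(2.2) and the basis $B^*$ with probability at least $1-\varepsilon$. It never returns a nonoptimal point.*

*If it is run on the same problem with $\varepsilon=\frac12,\frac14,\frac18,\dots$ until it succeeds, it terminates with probability one. In expectation it then solves $O(\log^{5/2}n)$ systems (3.1), with $O(\log^{3/2}n)$ different matrices, and $O(1)$ other linear systems. The implied constants are absolute.*

*Proof.* Steps (3) and (4) verify the optimality conditions, so any returned point is optimal.

At time $T$ we have $\sqrt\mu=\varepsilon/(100n)$. By (2.15) and Markov's inequality, with probability at least $1-0.18\varepsilon$ we have $|\varphi_i(\tau)-\chi_i|<\frac13$ for all $i$ and all $\tau\ge T$. Equivalently,

$$d_i(\tau)>2\ \ (i\in B^*),\qquad d_i(\tau)<\tfrac12\ \ (i\notin B^*)\qquad\text{for all }\tau\ge T. \tag{4.2}$$

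Assume (4.2) and (3.3), which hold together with probability at least $1-\varepsilon$. Between $g_i(T)$ and $g_i^{(K)}$, the function $\rho(T,\cdot)$ differs from $\rho_i(T)$ by a relative amount of at most $\pi/200$. So $d(T,\cdot)$ stays on one side of $1$ there, and $B=B^*$.

Now join $g_i^{(K)}$ to $g_i(T)$ by a segment, and continue along the path to its limit $g_i^*$.

- If $i\in B^*$, then $d>1$ along this route, so by Lemma 2.5(a) it meets no integer. Hence $\gamma_i=g_i^*$.
- If $i\notin B^*$, then $d<1$ along the route, so it meets no point of $\mathbb Z+\frac12$. The integer nearest to $g_i^{(K)}$ is then the integer nearest to $g_i^*$, which is $x_i^*$.

Thus (4.1) yields the optimal pair.

In the repeated version, run $j$ is needed with probability at most $2^{1-j}$. It uses $O((j+\log n)^{3/2})$ matrices, with $J$ systems for each. Summing over $j$ completes the proof. ∎

The same bounds hold for independent Gaussian perturbations $b=b_0+\sigma A\xi$, $c=c_0+\sigma\xi'$ with $\sigma^2\ge\ln n$, provided $\varepsilon$ is replaced by $2\varepsilon$ in the failure probability. Indeed, $q$ is then Gaussian with covariance $\sigma^2I$. Its density on the torus is at most $(1+2\sum_{k\ge1}e^{-2\pi^2\sigma^2k^2})^n\le2$, and all the exceptional events above are periodic in $q$.

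Combining Theorems 2.1 and 4.1 gives statements in which the input is not random.

**Corollary 4.2.** *Let $A$ be any real $m\times n$ matrix of rank $m<n$. A set whose distribution is within total variation distance $\varepsilon$ of (1.1) can be generated with $O(\log n\,\log^{3/2}(n/\varepsilon))$ systems of the form (3.1), each solved to the constant accuracy (3.2). An exact sample requires an expected number $O(\log^{5/2}n)$ of these systems, and an expected number $O(1)$ of exact basis tests and solves (4.1).*

*Proof.* Take $b_0=0$ and $c_0=0$, and draw $u$. Then $q=u$. By Theorem 2.1, $B^*$ has distribution (1.1). Step (1) of Algorithm P′ produces $B^*$ with probability at least $1-\varepsilon$, which proves the first claim. The repeated version keeps $u$ fixed and returns $B^*$ with probability one, which proves the second. ∎

For graphs we use the following result of Sachdeva and Zhao [13]. Let $L$ be the Laplacian of a connected simple graph with $n$ edges and positive weights, and let $w$ be a vector with sum zero. For any fixed $C$, a randomized algorithm finds, with probability at least $1-n^{-C}$, a vector $\tilde y$ such that

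$$\|L^{1/2}(\tilde y-L^+w)\|\le\tfrac18\|L^{1/2}L^+w\|.$$

It uses $n\log^{O(1)}n$ arithmetic work and $\log^{O(1)}n$ depth.

**Corollary 4.3.** *Fix $C>0$. Given a connected simple graph with $n$ edges and positive weights $\omega_e$, consider the distribution on spanning trees proportional to the product of their edge weights. In the arithmetic model of Section 1, it can be sampled to within total variation distance $n^{-C}$ in $n\log^{O(1)}n$ work and $\log^{O(1)}n$ depth.*

*Proof.* We may assume that the graph is not a tree. Form $A$ from the oriented incidence matrix by deleting one row and multiplying column $e$ by $\sqrt{\omega_e}$. Then $\det(A_B)^2$ equals $\prod_{e\in B}\omega_e$ if $B$ is a spanning tree, and zero otherwise. So (1.1) is the required distribution.

Each matrix $AD_k^2A^T$ is a Laplacian with one row and column deleted. To solve (3.1), extend its right side to a vector with sum zero and apply the solver of [13]. Then subtract a constant vector so that the deleted coordinate is zero. The solver's guarantee is exactly (3.2).

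Apply Corollary 4.2 with $\varepsilon=n^{-C}/2$. There are $O(\log^{5/2}n)$ solver calls, and their total failure probability can be made at most $n^{-C}/2$. The remaining operations take $O(n)$ work and $O(\log n)$ depth per call. ∎
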